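# The Cost of Replacing Breadth-First Search with Low-Memory Search in Undirected Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Breadth-first search (BrFS) escapes plateaus efficiently because it detects duplicates, while restarting random walks (RRW) need almost no memory. We ask whether one algorithm can have both advantages when all moves are reversible. Consider a unit-cost undirected graph, given by a black-box successor generator, with at most $N$ vertices up to the goal level. BrFS needs at most $N$ expansions. We prove that, for fixed $\varepsilon>0$, every randomized algorithm with $N^{1-\varepsilon}$ bits of memory needs $N^{\Omega(\log\log N)}$ expansions on some such graphs of maximum degree 3. The bound also holds with $g$ uniformly distributed goals, provided $g$ times the memory is at most $N^{1-\varepsilon}$. We then give a hybrid of BrFS and RRW that, given $N$, stores polylogarithmically many vertices and has expected runtime $N^{O(\sqrt{\log N})}$. Finally, we show that improving the order of either exponent would be a breakthrough in complexity theory. A better lower bound at memory $N^{\delta}$ would separate $\mathsf L$ from $\mathsf{NL}$. A better algorithm at memory $N^{o(1)}$ would beat, nonuniformly, the runtime of Savitch's algorithm for directed reachability.

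## 1 Introduction

Planners such as Enforced Hill-Climbing (Hoffmann and Nebel 2001) resort to blind search when their heuristic stops giving guidance. Two common choices are *breadth-first search (BrFS)* and *restarting random walks (RRW)*. Platnick and Valenzano (2024) compared them on uniform trees. There, RRW wins once the number of goals passes a *crossover point* that is linear in the branching factor and the walk depth. They also noted that transpositions favour BrFS, and proposed developing hybrids that keep advantages of both methods.

Our objective is to determine how good such a hybrid can be. Reversible moves give grounds for optimism. A random walk covers a connected undirected graph in time polynomial in its size (Aleliunas et al. 1979), and the classical superpolynomial time-space lower bound for reachability needs directed edges (Edmonds, Poon, and Achlioptas 1999). However, BrFS does not pay for the whole graph. It pays only for the $N$ vertices up to the goal level. Measured against $N$, the best general low-memory bound we know of is $N^{O(\log N)}$, from the recursion of Savitch (1970).

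Our main result is that no hybrid with substantially less memory than BrFS stays within a polynomial of its runtime, even on undirected graphs of degree 3. With black-box access and $N^{1-\varepsilon}$ bits, $N^{\Omega(\log\log N)}$ expansions are necessary (Theorem 3.2). In particular, transpositions can push the crossover point of RRW beyond $N^{1-\varepsilon}$ (Corollary 3.3). Reversibility does help, though. Given $N$, a random walk whose steps sample from large balls needs only polylogarithmic memory and $N^{O(\sqrt{\log N})}$ expected time (Theorem 4.3).

We do not close the gap between the exponents $\log\log N$ and $\sqrt{\log N}$. Instead, we prove that the first is the true order at memory $N^\delta$ if $\mathsf L=\mathsf{NL}$ (Theorem 5.1). The second is the true order at memory $N^{o(1)}$ unless Savitch's runtime can be improved by branching programs with subpolynomial space (Theorem 5.2). We conclude with the limitations of these results and with related work.

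## 2 Preliminaries

A *search task* consists of a graph $G$, an initial vertex $v_{\mathcal I}$, and a set of goal vertices, at least one of which is reachable. Edges have unit cost. We write $\mathrm{dist}$ for distance and $B(v,r)$ for the set of vertices within distance $r$ of $v$. The *level* of $v$ is $\mathrm{dist}(v_{\mathcal I},v)$, and the *goal level* $d^*$ is the least level of a goal. Logarithms are in base 2.

Vertices are named by bit strings of a common length, and the name of $v_{\mathcal I}$ is known. The graph is a black box. *Expanding* a string returns its goal test and its successor list, or reports that it names no vertex. The *runtime* is the number of expansions up to the first expansion of a goal.

We use one standard tail bound. If each of at most $n$ trials succeeds with probability at most $p$ given the past, then
$$\mathbb P[\text{at least } s \text{ successes}]\le (\mathrm e np/s)^s. \tag{1}$$

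### 2.1 Breadth-First Search (BrFS)

The *size* of a task is $|B(v_{\mathcal I},d^*)|$, which may be far smaller than $G$. On a task of size at most $N$, BrFS has runtime at most $N$, and $d^*<N$.

### 2.2 Memory-Bounded Search and RRW

An *$S$-bit algorithm* carries at most $S$ bits from one expansion to the next. It is otherwise unrestricted. It may compute arbitrary functions, guess names, and consult a clock and an unlimited read-only random string. Our lower bounds apply to all such algorithms.

RRW repeatedly walks from $v_{\mathcal I}$ to random successors until a depth limit is reached. On an undirected graph, with any fixed schedule of limits, the clock determines the restarts. Its expansions can therefore be reproduced while storing a single name.

Our upper bounds are ordinary programs whose time includes all computation. They request successors one at a time. Their memory is counted in *words*, each holding a name or an $O(\log N)$-bit integer.

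## 3 A General Runtime Lower Bound

We first construct a hard directed graph of very small depth. We then simulate its one-way arcs in an undirected graph. The simulation enlarges the task exponentially in the depth, which is why the depth must be small.

Fix an integer $a\ge5$, let $D$ be a sufficiently large power of two, and put
$$k=\lfloor\tfrac12\log\log D\rfloor,\quad w=D^a,\quad m=D^{a-3},\quad \tau=D/512,$$
$$M=\tau m,\quad \rho=k+2a+3,\quad T=\tau^k(m-1).$$

A *gadget* of order $j$ and width $W$ is a random directed graph with $2^j$ layers, $W$ numbered inputs, and $W$ numbered outputs. Order 0 consists of $W$ isolated vertices, the $i$th being both input $i$ and output $i$. For order $j\ge 1$, take independent gadgets $A$ and $A'$ of order $j-1$ and widths $W$ and $2W$. Connect them by the following *junction*.

- Choose a uniformly random injection $f:[W]\to[2W]$.
- Give output $i$ of $A$ a list of $D$ successors among the inputs of $A'$, called *row $i$*. One entry, in a uniformly random position, is input $f(i)$. The other entries are *decoys*, drawn independently and uniformly from outside the image of $f$.

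Input $i$ of the new gadget is input $i$ of $A$, and its output $i$ is output $f(i)$ of $A'$. The remaining outputs of $A'$ are dead ends.

By induction, the gadget has $3^jW$ vertices, and input $i$ is joined to output $i$ by a path, which we call its *track*. The tracks are disjoint. Each vertex of a track after the first has its predecessor on the track as its only in-neighbour.

Let $Y$ be a complete $D$-ary out-tree of depth $a$ whose leaves are the inputs of a gadget of order $k$ and width $w$. Its layers are $0,\dots,h$, where $h=a+2^k-1$, and it has $n\le(3^k+2)w=D^{a+o(1)}$ vertices. One uniformly random output of this gadget is *marked*, and expansions report the mark. A name consists of the layer and a string of $\rho$ base-$D$ digits. The root's string is fixed. In every other layer, the strings are distinct and uniformly random.

**Lemma 3.1.** *An $(m/2)$-bit algorithm starting at the root of $Y$ expands the marked vertex within $T$ expansions with probability at most $1/10$.*

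*Proof.* Fix the random string and remove the mark. This does not change the run before the marked vertex is expanded. Let $T_j=\tau^j(m-1)$. A *$j$-block* is the run of $T_j$ expansions from a specified time and memory state, contained in the first $T$ time steps. A fixed block is a deterministic query procedure that does not depend on $Y$.

Fix a $j$-block and a gadget $C$ of order $j\ge1$ in $Y$, with parts $A,A'$ and width $W\ge w$. Call the pair *bad* if the block expands at least $m$ distinct outputs of $C$, but at most $M$ distinct outputs of each of $A$ and $A'$. We show that
$$\mathbb P[\text{bad}]\le3\cdot2^{-m}. \tag{2}$$
Stop the block just before it would exceed either limit $M$. Each output of $C$ is output $y$ of $A'$ for some $y$. When that vertex is first expanded, either $y$ has appeared in an expanded row of the junction of $C$, or it has not. We count the two cases separately.

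*Outputs reached by guessing.* Call the first expansion of a non-root vertex *lucky* if its name appeared in no earlier answer of the block. Unseen names remain uniform among the unused strings. Each expansion is thus lucky with conditional probability at most $n/(D^\rho-n-T)\le 2D^{a+1-\rho}$. Since $T\le D^{k+a}$, (1) shows that there are fewer than $m/4$ lucky expansions, except with probability $2^{-m}$.

Suppose output $y$ of $A'$ is expanded before $y$ appears in a row. Then the first expansion on track $y$ of $A'$ was lucky, because no in-neighbour of that vertex had been expanded. As tracks are disjoint, this case accounts for fewer than $m/4$ outputs.

*Outputs reached through a row.* Now condition on all names and all other junctions. Only the answers at outputs of $A$ and $A'$ depend on the junction of $C$. We may therefore view the block as making at most $M$ *row queries*, which reveal a row, and at most $M$ *tests*. A test of $y$ reveals $f^{-1}(y)$ or reports that there is none, and it *succeeds* in the former event. We must count the successful tests of values previously seen in a row.

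An entry of a revealed row is a *repeat* if it equals an earlier revealed entry. Given $f$ and the past, each entry is a repeat with probability at most $MD/W$. As $MD^2=w/512$, (1) shows that there are fewer than $M$ repeats, except with probability $(\mathrm e/512)^M\le2^{-m}$.

Call an entry *open* if its value is untested and occurs only once in the revealed rows. With fewer than $M$ repeats, at most $3M$ entries ever fail to be open. Hence at most $6M/D<m/4$ rows ever have fewer than $D/2$ open entries. Each of these rows gives at most one success.

It remains to count successes in rows with at least $D/2$ open entries at the time of the test. All injections consistent with the answers give the revealed rows the same likelihood, so $f$ is uniform among them. Suppose row $i$ is revealed and $f(i)$ is untested. Then $f(i)$ is an open entry of that row. Changing $f(i)$ to any other open entry of the row preserves injectivity and consistency, so $f(i)$ is uniform among the open entries. Each such test therefore succeeds with conditional probability at most $2/D$. By (1), fewer than $m/4$ succeed, except with probability $(8\mathrm e/512)^{m/4}\le2^{-m}$.

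The three counts sum to less than $m$, which proves (2).

There are at most $T2^{m/2}2^k$ pairs of a block and a gadget, and $m\ge D^2$. So with probability $1-o(1)$, no pair is bad. In that event, we claim that every $j$-block expands fewer than $m$ outputs of each gadget of order $j$. For $j=0$, the block has only $m-1$ expansions. For $j\ge 1$, the block splits into $\tau$ consecutive $(j-1)$-blocks. By induction, it expands at most $M$ outputs of each part, and the claim follows because the pair is not bad.

The whole run thus expands fewer than $m$ of the $w$ outputs of the top gadget. The mark is independent of this run, so it is found with probability at most $m/w+o(1)$. ∎

We now make every move reversible. A forward move will gradually erase the name of the previous vertex, so that undoing it requires guessing that name. This creates a huge number of wrong guesses. Geometrically shrinking edge lengths keep almost all of them beyond the goal level, where BrFS never sees them.

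**Theorem 3.2.** *For every $\varepsilon\in(0,1)$ there is $c>0$ such that the following holds for all large $N$ and all positive integers $g,S$ with $gS\le N^{1-\varepsilon}$. There is a distribution over undirected tasks with*

1. *maximum degree 3, size at most $N$, goal level at most $N^\varepsilon$, and names of $O(\log N\log\log N)$ bits, and*
2. *$g$ goals uniformly distributed among the vertices at the goal level,*

*on which every $S$-bit algorithm has runtime above $N^{c\log\log N}$ with probability at least $3/4$.*

*Proof.* Choose $a\ge5$ with $8/(a+4)<\varepsilon$. Let $X=N/(100g)$, and let $D$ be the largest power of two with $D^{a+4}\le X$. Since $X\ge SN^\varepsilon/100$, we have $\log D=\Theta(\log N)$. For large $N$, we also have
$$D^{a-4}\ge 2^{-(a+4)}XN^{-8/(a+4)}\ge S.$$

*Step 1: a weighted undirected graph.* For each non-root vertex $y$ of $Y$, create a vertex $(y,p)$ for every string $p$ of at most $\rho$ base-$D$ digits. Identify $y$ with $(y,\text{empty string})$, and keep the root. For nonempty $p$, join $(y,p)$ to the vertex obtained by deleting the last digit of $p$. For each arc $x\to y$ of $Y$, join $x$ to $(y,p_x)$, where $p_x$ is the string in the name of $x$. All degrees are at most $2D$.

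If $y$ is in layer $i$, give $(y,p)$ *height* $(\rho+1)i-|p|$. The maximum height is
$$L=(\rho+1)h=O(\sqrt{\log D}\,\log\log D)=o(\log D).$$
Every edge joins some heights $t-1$ and $t$. Give it length $2^{L-t}$.

Let $\Phi$ be the set of vertices reachable from the root along ascending paths. Each arc of $Y$ contributes at most $\rho$ new vertices, so $|\Phi|\le n(1+D\rho)$. An ascending path to height $t$ has length $2^L-2^{L-t}$, and a descending edge from there adds $2^{L-t}$. Thus the marked vertex is at distance $2^L-1$, while **every vertex outside $\Phi$ is at distance at least $2^L$**.

*Step 2: unit costs and degree 3.* Choose $q$ with $N/8<2^q\le N/4$, and let $\Lambda=2D(L+1)+q+1$. Replace each vertex by a path of $2D$ *ports*. Replace each edge of length $\ell$ by a path of $\Lambda\ell$ edges between ports of its endpoints. Each port serves at most one edge, and ports are assigned in a fixed order, using the successor list for out-arcs.

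The marked vertex has no out-arcs, so it has a free port. Join that port to the root of a complete binary tree of depth $q$. Call the resulting graph $G$, and let $v_{\mathcal I}$ be the first port of the root of $Y$. Let $d^*$ be the level of the leaves of the binary tree, and place $g$ goals uniformly at that level. We have
$$d^*\le\Lambda(2^L-1)+(2D-1)(L+1)+q+1<\Lambda2^L=D^{1+o(1)}\le N^\varepsilon.$$

Ports of vertices outside $\Phi$ have level at least $\Lambda2^L$. So, apart from the binary tree, $B(v_{\mathcal I},d^*)$ contains only ports of $\Phi$ and vertices on paths leaving them. Their number is at most
$$|\Phi|\cdot2D\cdot\Lambda2^L=D^{a+3+o(1)}\le X.$$
The size is therefore at most $X+N/2\le N$. Moreover, all goals are leaves of the binary tree, except with probability $gX/2^q\le0.08$.

*Step 3: simulation.* Name a port by its vertex $(y,p)$ and its number. Name a vertex inside a subdivided edge by the two endpoints and its position. Name a vertex of the binary tree by the marked vertex and its address. These names have $O(\rho\log D)$ bits.

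Two expansions in $Y$ suffice to answer an expansion in $G$ with the goals removed. For a port of $(y,p)$, expand $y$. If $|p|=\rho$, also expand the string $p$ in the preceding layer, to see whether it has an arc to $y$. For a vertex inside an edge, expand the one or two vertices of $Y$ mentioned in its name. For a vertex of the binary tree, expand the vertex that its name claims is marked.

An $S$-bit algorithm on $G$ thus gives an algorithm on $Y$ with $S+O(D\rho\log D)\le m/2$ bits. By Lemma 3.1, the goal-free run avoids the binary tree during its first $\lfloor T/2\rfloor$ expansions with probability at least $0.9$. The true run agrees with it until a goal is expanded. Hence, with probability at least $0.82$, the runtime exceeds $\lfloor T/2\rfloor\ge\tau^k=N^{\Omega(\log\log N)}$. ∎

The linear crossover point for trees therefore does not survive transpositions.

**Corollary 3.3.** *Fix $\varepsilon\in(0,1)$. For all large $N$ and $1\le g\le N^{1-\varepsilon}$, there is a distribution over undirected tasks of maximum degree 3, with $g$ uniformly distributed goals at a level of at most $N^\varepsilon$, on which BrFS has runtime at most $N$ and RRW with any fixed restart schedule has expected runtime $N^{\Omega(\log\log N)}$.*

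This follows from Theorem 3.2 with $\varepsilon/2$, since RRW need only store one name. It covers the schedule of Luby, Sinclair, and Zuckerman (1993), as well as every constant depth.

## 4 A Hybrid of BrFS and RRW on Undirected Graphs

In this section, $N$ is given and $K=\lceil\sqrt{\log N}\rceil$. We first show how to enumerate a ball roughly, and then how to estimate distances inside it accurately. The hybrid is a random walk of at most $K$ steps built from these two tools.

Sets are never stored. We represent a set by a procedure that returns its least member after a given name. Membership, counting, selection by rank, and unions $\bigcup_{u\in A}\Gamma(u)$ then take $O(1)$ extra words and a number of calls polynomial in the set sizes. Only one call is active at a time. Nested procedures therefore multiply their call counts and add their memory.

Suppose $u\in\Gamma(u)$ for all $u$, and let $\Gamma^q(v)$ be the set reached from $v$ by $q$ applications of $\Gamma$. Savitch's *doubling* identity is
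$$\Gamma^q(v)=\bigcup_{u\in\Gamma^{\lfloor q/2\rfloor}(v)}\Gamma^{\lceil q/2\rceil}(u).$$
If $|\Gamma^q(v)|\le N^{O(1)}$, it represents this set using $N^{O(\log 2q)}$ calls to $\Gamma$ and $O(\log 2q)$ words.

For $p$ a power of $1/2$, a *$p$-sample* is the set of names solving $\log(1/p)$ uniformly random affine equations over $\mathbb F_2$. Names belong to it pairwise independently with probability $p$. By Chebyshev's inequality, it misses a fixed set of $s$ names with probability at most $1/(ps)$.

**Lemma 4.1.** *There are $H=2^{O(K)}$ and a randomized procedure $\mathrm{Cover}(v,r)$ for undirected graphs with the following properties whenever $1\le r\le N^{O(1)}$ and $|B(v,Hr)|\le N$. It takes time $N^{O(K)}$ and $\mathrm{polylog}(N)$ words, including its random seed. It represents a subset of $B(v,Hr)$ that contains $B(v,r)$ with probability at least $1-N^{-10}$.*

*For fixed $\delta\in(0,1)$, the same holds with $H=O(\log N)$, polynomial time, and $O(N^\delta)$ words.*

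*Proof.* Let $\mu=2^K$ in the first version. In the second, let $\mu$ be a power of two between $N^{\delta/4}$ and $N^{\delta/2}$. Put $J=\lceil12\log N/\log\mu\rceil$ and $W=16^Jr$. Let $t=\Theta(\log N)$ be a sufficiently large power of two, and put $\kappa=2\mu t$.

Let $V_0$ be all vertices. Let $V_{i+1}$ be the intersection of $V_i$ with a union of $t$ fresh independent $1/(\mu t)$-samples. We define undirected graphs $G_i$ on $V_i$, with distances $d_i\ge\mathrm{dist}$ and edge weights in $[1,W]$, starting from $G_0=G$.

Order the vertices within $d_i$-distance $W$ of $x$ by distance and then by name. Let $\mathrm{Near}_i(x)$ be the first $\kappa$ of them, or all of them if there are fewer. Let $\mathrm{Rev}_i(y)=\{x:y\in\mathrm{Near}_i(x)\}$. A *link* is either an edge of $G_i$, or a pair $\{x,y\}$ with $y\in\mathrm{Near}_i(x)$, which has length $d_i(x,y)$. Two distinct vertices of $V_{i+1}$ are adjacent in $G_{i+1}$ if a chain of at most four links, of total length at most $W$, joins them. The weight is the least such length.

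*Computing the graphs.* If $u$ lies on a shortest path from $x$ to $y\in\mathrm{Near}_i(x)$, then
$$u\in\mathrm{Near}_i(x)\quad\text{and}\quad y\in\mathrm{Near}_i(u). \tag{3}$$
The second part holds because a vertex preceding $y$ in the order from $u$ also precedes it in the order from $x$. By the first part, the path has fewer than $\kappa$ edges.

To compute $\mathrm{Near}_i$, start from the lists of the best $\kappa$ vertices within one edge of each vertex. Repeatedly compose the lists with themselves. Keep the least value for each vertex, discard values above $W$, and retain the best $\kappa$ entries. Values never underestimate distances. By (3) and induction, after $s$ rounds every member of $\mathrm{Near}_i(x)$ with a shortest path of at most $2^s$ edges appears with its exact distance.

Each entry is computed from $\kappa^{O(1)}$ entries of the previous round with $O(1)$ words. The total is $\kappa^{O(\log\kappa)}$ scans of adjacency lists, which is $N^{O(1)}$ in the first version. In the second version, we instead run Dijkstra's algorithm, storing only the $\kappa$ settled vertices.

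By (3), each $x\in\mathrm{Rev}_i(y)\setminus\{y\}$ has a neighbour in $\mathrm{Rev}_i(y)$ on a shortest path to $y$. Taking the least such neighbour as its parent makes $\mathrm{Rev}_i(y)$ a tree rooted at $y$. Parents, children and siblings can all be computed using $\mathrm{Near}_i$, so the tree can be traversed with $O(1)$ extra words.

An adjacency list of $G_{i+1}$ therefore costs $N^{O(1)}$ calls for adjacency lists of $G_i$, all within distance $O(W\log\kappa)$ of the queried vertex. Taking $H=\Theta(J16^J\log\kappa)$ keeps all computations, including those below, inside $B(v,Hr)$. The resource bounds follow, since $J=O(K)$ in the first version and $J=O(1)$ in the second.

*Distances in the graphs.* Except with probability $NJ2^{-t}+N\mu^{-J}\le N^{-10}$, two things hold in $B(v,Hr)$. No vertex lies in $V_J$, and for $i<J$ every $\mathrm{Near}_i(x)$ of size $\kappa$ meets $V_{i+1}$. Assume this.

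Let $s(x)=d_i(x,V_{i+1})$, and let $p(x)$ be the nearest vertex of $V_{i+1}$, with ties broken by name. Then $\mathrm{Near}_i(x)$ contains every vertex at distance less than $s(x)$ and at most $W$. It also contains $p(x)$ if $s(x)\le W$. We claim that, for the vertices $z,z'\in V_{i+1}$ arising below,
$$4d_i(z,z')\le W\quad\Longrightarrow\quad d_{i+1}(z,z')\le4d_i(z,z'). \tag{4}$$

Follow a shortest path from $z$ to $z'$. From the current vertex $x\neq z'$, advance to the first later vertex $y$ with $\ell=d_i(x,y)\ge s(x)$. It exists because $z'$ qualifies. Its predecessor $x'$ on the path belongs to $\mathrm{Near}_i(x)$. So $p(x),x,x',y,p(y)$ is a chain of links, and its length is $s(x)+\ell+s(y)\le4\ell$, since $s(y)\le s(x)+\ell$. Summing over these advances proves (4).

*Covering the ball.* Let $r_i=16^ir$. We define $\mathrm{Cover}_i(x)$ so that it contains the $d_i$-ball of radius $r_i$ around $x$. If $\mathrm{Near}_i(x)$ has no vertex of $V_{i+1}$ within distance $r_i$, return $\mathrm{Near}_i(x)$, which then contains that ball. Otherwise, return
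$$\bigcup_{z\in\mathrm{Cover}_{i+1}(p(x))}\mathrm{Rev}_i(z).$$
In this case, any $y$ in the ball has $s(y)\le2r_i$ and $d_i(p(x),p(y))\le4r_i$. By (4), $p(y)\in\mathrm{Cover}_{i+1}(p(x))$, and so $y$ is returned. Set $\mathrm{Cover}_J=\emptyset$, which is never reached under our assumption. Finally, let $\mathrm{Cover}(v,r)=\{v\}\cup\mathrm{Cover}_0(v)$. ∎

The next lemma runs Savitch's recursion with short codes for the midpoints. A dense region contains a midpoint with a short code, and the code lengths telescope across distance scales.

**Lemma 4.2.** *In an undirected graph with at most $N$ vertices, estimates $E(u,v)\ge\mathrm{dist}(u,v)$ can be computed in time $N^{O(K)}$ with $\mathrm{polylog}(N)$ words. With probability at least $1-N^{-4}$, all pairs satisfy $E(u,v)\le(1+2^{-K-3})\,\mathrm{dist}(u,v)$.*

*Proof.* Let $h=2^{K+2}H$ and $C_j(u)=\mathrm{Cover}(u,h^j)$ for $0\le j\le K+1$. Define $\Delta(u,v)$ to be the exact distance if that is 0 or 1. Otherwise, let it be $\min\{Hh^j:v\in C_j(u)\}$, with $\min\emptyset=\infty$. Always $\Delta\ge\mathrm{dist}$. For the accuracy claim, assume that every cover contains its ball. Then $\Delta(u,v)\le Hh^j$ whenever $\mathrm{dist}(u,v)\le h^j$.

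For each $0\le i\le\log N$, draw $\Theta(\log N)$ independent $2^{-i}$-samples. A *code* for $z$ from $u$ specifies $j$, one sample $Z$, and the rank $\nu$ of $z$ in $C_j(u)\cap Z$. Its cost is $\lceil2\log\nu\rceil+c_0K$. Let $c(u,z)$ be the least cost of a code. There are only $2^{O(K)}$ choices of $j$ and $Z$, so a large constant $c_0$ gives $\sum_z2^{-c(u,z)}\le1/4$.

Except with probability $N^{-5}$, every ball $A$ contained in a set $C_j(u)$ has a member $z$ with
$$c(u,z)\le O(K)+2\log(|C_j(u)|/|A|). \tag{5}$$
For $|A|<8$, use $i=0$. Otherwise, choose $i$ with $4\le2^{-i}|A|<8$. By Chebyshev's and Markov's inequalities, each sample at this rate has probability at least $1/2$ of both meeting $A$ and containing at most $32|C_j(u)|/|A|$ members of $C_j(u)$. A union bound over the polynomially many triples $(u,j,A)$ gives (5).

Now define
$$E_\sigma(u,v)=\min\Big\{\Delta(u,v),\ \min_{z:\,c(u,z)\le\sigma}\big[E_{\sigma-c(u,z)}(u,z)+E_{\sigma-c(u,z)}(z,v)\big]\Big\}.$$
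This never underestimates the distance. By induction, its evaluation makes at most $2^{\sigma+1}$ recursive calls, and the depth is at most $\sigma$. We take $E=E_\sigma$ for $\sigma$ a large constant times $K\log N$, which gives the resource bounds.

It remains to exhibit a tree of splits that costs at most $\sigma$ along each branch and whose leaves have a small total $\Delta$-value. Let $P$ be a shortest path from $u$ to $v$, of length $\ell\ge1$, and let $j_0=\lceil\log_h\ell\rceil\le K$. A *$j$-segment* is a subpath of $P$ of length at most $h^j$. We start with $P$ as a $j_0$-segment, and we make $0$-segments leaves. Write $b_j(x)=|B(x,h^j)|$, which is 1 for $j<0$.

*Splitting a $j$-segment $Q$.* Cut $Q$ into at most $h$ *pieces* of length at most $h^{j-1}$. In each piece, choose an *anchor* maximizing $b_{j-4}$. Let $F=\min_{x\in Q}b_{j+2}(x)$. The *class* of a piece is the least $\gamma\ge0$ such that $\log(F/b_{j-4}(\text{anchor}))\le2^\gamma K$.

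Every split point $u'$ we use will lie within distance $h^{j-4}$ of $Q$. For such a point and every $x\in Q$,
$$B(x,h^{j-4})\subseteq C_{j+1}(u')\subseteq B(x,h^{j+2}).$$
By (5), any vertex of $Q$ can be coded from $u'$ at cost $O(K^2)$. Also, each anchor of class $\gamma$ has a *proxy*, within distance $h^{j-4}$, that can be coded from $u'$ at cost $O(2^\gamma K)$.

Process the classes in the order $\gamma=0,1,\dots$. The input to phase $\gamma$ is the pair of endpoints of a run of consecutive pieces, all of class at least $\gamma$. If none has class exactly $\gamma$, pass to the next phase. Otherwise, split at proxies of the class-$\gamma$ anchors, always taking the median anchor first. This takes $O(\log h)=O(K)$ splits per branch.

Each resulting pair consists of two consecutive proxies, or a proxy and an end of the run. Split it at up to four vertices of $Q$: the anchors of its proxies, and the ends of their pieces that face inward. What remains is

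- at most two *connectors* between an anchor and its proxy, which become leaves;
- at most two parts of pieces, which become $(j-1)$-segments; and
- at most one run of pieces of higher class, which enters phase $\gamma+1$.

Phase $\gamma$ costs $O(2^\gamma K^2)$ per branch. Summing over phases, the connectors and segments from a piece of class $\gamma$ are reached at cost $O(2^\gamma K^2)$. By the choice of anchor and class, for every $x$ in the piece this is
$$O\big(K^2+K\log(b_{j+2}(x)/b_{j-4}(x))\big). \tag{6}$$

*Cost of a branch.* The pieces along a branch are nested, so one vertex $x$ lies in all of them. For this $x$, the logarithms in (6) telescope to at most $6\log N$. The branch costs $O(K^3+K\log N)\le\sigma$.

*Total of the leaves.* The $0$-segments partition the edges of $P$ and contribute $\ell$. There are at most $(2h)^{j_0-j}$ $j$-segments. Each has at most $2h$ connectors, of value at most $Hh^{j-4}$. The connectors therefore contribute at most
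$$\sum_{j=1}^{j_0}(2h)^{j_0-j+1}Hh^{j-4}\le2^{K+1}Hh^{j_0-3}\le\frac{2^{K+1}H\ell}{h^2}\le2^{-K-3}\ell.$$
∎

We can now state the hybrid. Let $\eta=2^{-K}$. Apply Lemma 4.2, with an independent seed, to the subgraph induced by $\mathrm{Cover}(u,r)$. Let $\Gamma_r(u)$ consist of the vertices $y$ of that subgraph with $E(u,y)\le(1+\eta/8)r$. If $|B(u,Hr)|\le N$, this set is computed in time $N^{O(K)}$ and satisfies
$$B(u,r)\subseteq\Gamma_r(u)\subseteq B(u,(1+\eta/8)r). \tag{7}$$
The second inclusion always holds. The first fails with probability at most $2N^{-4}$.

**Algorithm 1: One attempt of the hybrid**

1. Set $v\gets v_{\mathcal I}$, and choose $R$ uniformly from $\{0,\dots,N-1\}$.
2. While $r=\lfloor\eta R/(4H)\rfloor\ge1$:
   - draw fresh seeds, and set $q\gets\lceil(1-\eta)R/r\rceil$;
   - move $v$ to a uniformly random member of $\Gamma_r^q(v)$, represented by doubling;
   - set $R\gets R-qr$.
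3. Goal test every vertex of $B(v,R)$, represented by doubling.

The hybrid restarts whenever an attempt fails or exceeds the time or memory bound derived below.

**Theorem 4.3.** *Given $N$, the hybrid finds a goal in every undirected task of size at most $N$ in expected time $N^{O(\sqrt{\log N})}$, using $\mathrm{polylog}(N)$ words.*

*Proof.* Fix a shortest path to a goal at level $d^*$. Call $(v,R)$ *on course* if $v$ lies on this path at level $d^*-R$. This holds initially with probability $1/N$. It implies $B(v,R)\subseteq B(v_{\mathcal I},d^*)$, so $|B(v,R)|\le N$.

Consider an iteration that starts on course. We have $q=O(H/\eta)=2^{O(K)}$ and $qr\le(1-3\eta/4)R$. Hence
$$(1+\eta/8)qr+Hr\le(1-5\eta/8)R+\eta R/4<R.$$
By induction using (7), every $u$ reached by at most $q$ applications of $\Gamma_r$ has $B(u,Hr)\subseteq B(v,R)$. All calls therefore meet their precondition, and $|\Gamma_r^q(v)|\le N$. The iteration takes time $N^{O(K)}$ and polylogarithmic memory.

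With probability at least $1/2$, (7) holds for all these $u$, and then $\Gamma_r^q(v)\supseteq B(v,qr)$. So the iteration ends on course with probability at least $1/(2N)$.

Each iteration replaces $R$ by at most $\eta R$, so there are at most $K$ iterations. At line 3 we have $R<4H/\eta=2^{O(K)}$. If the attempt is still on course, this line takes time $N^{O(K)}$ and finds a goal. An attempt thus succeeds with probability at least $N^{-1}(2N)^{-K}$, which gives the stated expected time. ∎

The solution path can also be printed, from the goal backwards, within the same bounds. Replaying the successful attempt identifies the vertex from which any given vertex was first generated.

## 5 Comparing the Two Bounds

We now show that each bound is tight under an assumption about directed reachability. Here $\mathsf L$ and $\mathsf{NL}$ are deterministic and nondeterministic logarithmic space.

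**Theorem 5.1.** *Suppose $\mathsf L=\mathsf{NL}$, and fix $\delta\in(0,1)$. Given $N$, undirected tasks of size at most $N$ can be solved in expected time $N^{O(\log\log N)}$ using $O(N^\delta)$ words.*

*Proof.* Use the second version of Lemma 4.1, where $H=O(\log N)$. For a pair $(u,R)$ with $R\ge1$ and $|B(u,R)|\le N$, let $r=\max\{1,\lfloor R/H\rfloor\}$.

We can represent $B(u,r)$ exactly in polynomial time. If $r=1$, use the successor list. Otherwise, number the vertices of $\mathrm{Cover}(u,r)$ by rank, and test for distance at most $r$ in the induced subgraph. This test is in $\mathsf{NL}$, so by assumption it takes logarithmic space and polynomial time.

Let $\Gamma(u,R)$ consist of $(u,R)$ and, if $R\ge 1$, all pairs $(y,R-r)$ with $y\in B(u,r)$. Every pair $(y,R')$ reachable from $(v_{\mathcal I},d^*)$ has $B(y,R')\subseteq B(v_{\mathcal I},d^*)$. There are thus at most $N^2$ such pairs, and all their covers are correct with probability at least $1-N^{-8}$.

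Since $r\ge R/(2H)$, a pair containing a goal is reached in $q=O(H\log N)=O(\log^2N)$ steps. Doubling finds it in time $N^{O(\log\log N)}$. We guess $d^*$ and restart on failure, as before. ∎

Thus, for names of polylogarithmic length, raising the exponent in Theorem 3.2 to $\omega(\log\log N)$ would prove $\mathsf L\ne\mathsf{NL}$.

For the other direction, we use *branching programs*, the standard nonuniform model of time and space. Such a program reads one input bit per step and updates its memory by an arbitrary rule. For directed reachability on $n$ vertices with space $n^{o(1)}$, the best runtime we know of is $n^{O(\log n)}$ (Savitch 1970; Barnes et al. 1998).

**Theorem 5.2.** *Suppose that, for each $N$, an $N^{o(1)}$-bit algorithm has expected runtime $N^{o(\sqrt{\log N})}$ on all undirected tasks of size at most $N$ with $\lceil\log^2N\rceil$-bit names. Then directed reachability on $n$ vertices has branching programs with space $n^{o(1)}$ and time $n^{o(\log n)}$.*

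*Proof.* Now let $K=\lceil\sqrt{\log n}\rceil$ and $h=2^K$. A directed graph $x$ on $[n]$ is a *yes-instance* if it has a path of at most $h$ arcs from 1 to $n$, and a *no-instance* otherwise. It suffices to decide this in time $n^{o(K)}$ and space $n^{o(1)}$. Indeed, after renaming vertices, such a program computes any entry of the relation "reachable within $h$ arcs". Composing it $K$ times decides reachability, since $h^K\ge n$.

Define an undirected graph $U(x,\ell)$ as follows. Start with vertices $(y,t)$ for $y\in[n]$ and $0\le t\le h$. Join every $(y,t)$ to every $(z,t+1)$ by a path of $3\ell$ edges. Delete the second edge of this path unless $y=z$ or $y\to z$ is an arc. The *terminals* $(1,0)$ and $(n,h)$ are at distance $3\ell h$ for a yes-instance, and at least $3\ell(h+1)$ otherwise. Each successor list depends on at most one bit of $x$.

Take a complete $n$-ary tree of depth $K$, rooted at $v_{\mathcal I}$, and make a uniformly random leaf the goal. Assign an instance $x$ to each tree edge. Replace an edge entering depth $i$ by $U(x,\ell_i)$, attached at its terminals, where $\ell_i=(h+1)^{K-i}$. Vertices are named by their positions, using $O(\log^{3/2}n)$ bits.

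Fix distributions $\mathcal Y$ and $\mathcal Z$ over yes-instances and no-instances. In *experiment $i$*, the first $i$ edges on the path to the goal receive independent samples from $\mathcal Y$. All other edges receive independent samples from $\mathcal Z$.

In experiment $K$, we have $d^*=3h\sum_i\ell_i$. Since $\ell_i>h\sum_{j>i}\ell_j$, every tree node off the path to the goal has level greater than $d^*$. The ball $B(v_{\mathcal I},d^*)$ is therefore contained in $Kn$ of the graphs $U(x,\ell_i)$. Its size is at most some $N=n^{\Theta(1)}$, because $(h+1)^K=n^{O(1)}$. By Markov's inequality, the assumed algorithm finds the goal within some $T'=n^{o(K)}$ expansions with probability at least $1/2$.

In experiment 0, the graph is independent of the goal. The same algorithm, stopped after $T'$ expansions, then succeeds with probability at most $T'/n^K\le1/4$. So the success probabilities in some experiments $i-1$ and $i$ differ by at least $1/(4K)$, in favour of experiment $i$.

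By averaging, fix every random choice except the instance on the $i$th edge of the path to the goal. This gives a branching program with time $T'$ and space $n^{o(1)}$ whose acceptance probability under $\mathcal Y$ exceeds that under $\mathcal Z$ by at least $1/(4K)$.

The two distributions were arbitrary. By the minimax theorem, some distribution over such programs accepts every yes-instance with probability at least $1/(4K)$ more than every no-instance. By Hoeffding's inequality and a union bound over the at most $2^{n^2}$ inputs, some list of $O(K^2n^2)$ of these programs decides all inputs by a threshold vote. Running them in turn takes time $n^{o(K)}$ and space $n^{o(1)}$. ∎

## 6 Discussion and Future Work

On undirected graphs, the closed list of BrFS cannot be replaced by any black-box technique with $N^{1-\varepsilon}$ bits at merely polynomial cost. With polylogarithmic memory, the cost is at most $N^{O(\sqrt{\log N})}$. Both statements are asymptotic and concern the worst case. The hybrid is not practical. The lower bound uses random names, and it does not apply to planners that inspect the description of the actions.

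We now review related work. Platnick et al. (2026) extend the comparison of BrFS and RRW to irregular trees, and to general tasks in terms of the success probability of a walk. Mahanti et al. (1992) show that IDA\* can be exponentially slower than A\* on graphs, and prove limits for best-first tree search with bounded memory. Bouchard et al. (2020) also measure the cost of finding a target by the size of a ball, but for a moving agent with unlimited memory.

The closest lower bound is that of Edmonds, Poon, and Achlioptas (1999). They prove time $n^{\Omega(\log n)}$ at space $n^{1-\varepsilon}$ for directed reachability in a pebble model. Lemma 3.1 adapts their idea of recursively forcing repeated work to the black-box setting, using the time segmentation of Borodin and Cook (1982). For undirected graphs, bounds in terms of the whole graph, such as those of Edmonds (1998), can only be polynomial (Aleliunas et al. 1979; Reingold 2008). Theorem 3.2 avoids this obstacle by measuring against the ball explored by BrFS. Its treatment of erasure echoes Bennett (1973). Hao, Huang, and Liu (2026) prove polynomial time-space separations for other black-box problems with short outputs.

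The lemmas of Section 4 also build on known ideas. Lemma 4.1 combines the sampled hierarchy of Thorup and Zwick (2005), the subemulators of Andoni, Stein, and Zhong (2020), the nearest-vertex doubling of Censor-Hillel et al. (2019), and the tree traversal of Cook and McKenzie (1987). Its balance of parameters follows Nisan, Szemerédi, and Wigderson (1992). Variable-length vertex names, as in Lemma 4.2, were used for connectivity by Trifonov (2008). The last step of Theorem 5.2 resembles the conversion of selectors into advice by Ko (1983). We regard the three lemmas as tools, and the four theorems as the contribution.

Two questions remain for future work. Theorem 5.1 needs $N^\delta$ memory, so a stronger unconditional lower bound may be provable for polylogarithmic memory. Also, our hard graphs are highly irregular, whereas many puzzles are Cayley graphs. We do not know whether a low-memory search can stay within a polynomial of BrFS on all Cayley graphs.
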